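# Random Matrices and the Exact Logarithmic Term in the Shannon Entropy of the Critical Ising Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

**We consider $\ell$ consecutive spins in the ground state of the infinite critical transverse-field Ising chain, measured in the order-parameter basis or its dual. Up to normalisation, their Shannon entropy is the averaged free energy of a critical Ising plane in which a segment of spins has been quenched from equilibrium. We prove that it equals $h\ell+b\ln\ell+o(\ln\ell)$. We give an exact formula for $b$ in terms of the unique solution of one scalar integral equation. The proof replaces the lattice by a solvable ensemble of random orthogonal Cauchy matrices and shows that this does not change the relevant relative entropies. A coarse numerical evaluation of the formula, which is not part of the proof, gives $8b\approx0.48$. This agrees with enumeration data and differs from the central charge $1/2$.**

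## 1 Introduction

The critical two-dimensional Ising model remains solvable when the spins along a line are frozen in an arbitrary configuration $\epsilon_j=\pm1$. On a long cylinder of circumference $M$, in the Hamiltonian limit, the configuration enters the free energy through $-\frac12\ln\det(Q^M+\kappa)$ [1, 2]. Here $\kappa=\mathrm{diag}(\epsilon_j\epsilon_{j+1})$ and $Q^M$ is a trigonometric Cauchy matrix. Averaging this logarithm over the signs is difficult. Gluth, Guhr and Hucht [1] therefore replaced $\kappa$ by a Gaussian random matrix and solved the resulting model. This raises the question of whether a solvable random matrix ensemble can give exact information about the original signs.

We show that it can when the spins are quenched from a critical sample. The averaged free energy is then a Shannon entropy [3, 4], whose logarithmic term is a long-standing puzzle. Alcaraz and Rajabpour [5] conjectured that its coefficient satisfies $8b=c$, with $c$ the central charge. Stéphan [6] found $8b\approx0.480$ for the Ising chain by enumeration. The usual replica continuation fails, since the Rényi entropies have a transition exactly at the Shannon point [4]. Recent analytic work includes a lattice approach by Rajabpour [7] and a perturbative boundary field theory by Khanna, Murciano and Vasseur [8]. We know of no earlier proof of an exact formula for $b$.

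Let $H_\ell$ be the Shannon entropy of $\kappa_1,\dots,\kappa_\ell$ in the infinite chain. Then $I_\ell=2H_\ell-H_{2\ell}$ is the mutual information of two adjacent blocks. Define $\beta>0$ by

$$\int_0^\infty\frac{dx}{\sqrt{(1+x/\beta)e^x-1}}=\frac\pi2 ,\tag{1}$$

and put $s_*=\ln(\beta e^\beta)$, which is negative. For $s<0$ let $\beta_se^{\beta_s}=e^s$, and consider on the real line the equation

$$P(\lambda)=e^s\,w(\lambda)\,e^{-(k*P)(\lambda)},\qquad w(\lambda)=\frac{\lambda^2+\frac1{16}}{|\lambda|\sqrt{\lambda^2+\frac14}},\qquad k(\lambda)=\frac1{2\pi}\ln\Big(1+\frac1{\lambda^2}\Big).\tag{2}$$

**Theorem 1.** *For $s<0$, Eq. (2) has a unique positive, even, locally integrable solution $P_s$. With $h=\lim H_\ell/\ell$,*

$$H_\ell=h\ell+b\ln\ell+o(\ln\ell),\qquad I_\ell=b\ln\ell+o(\ln\ell),$$

*where*

$$b=\frac1{16}\Big(\frac{1-\beta}{1+\beta}\Big)^2-\frac1\pi\,\frac{d}{ds}\bigg|_{s=s_*}\int_0^\infty\big(P_s(\lambda)-\beta_s\big)\ln(1+16\lambda^2)\,d\lambda .\tag{3}$$

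*The integral converges and the derivative exists.*

Several ingredients have precedents.

- Our matrices are real forms of Ruijsenaars–Schneider Lax matrices. Their action-angle duality [9] was turned into random matrix ensembles by Bogomolny, Giraud and Schmit [10].
- Eq. (2) is of thermodynamic Bethe ansatz type. Deriving such equations with a slowly varying linear potential follows Spohn [11].
- The representation of the Ising signs by independent pair flips is due to Rajabpour [7].
- The function $\mathrm{Im}\int f^2$ in Sec. 3 is Smirnov's, and was used for free boundary arcs by Izyurov [12].

In Sec. 2 we embed the lattice in a family of rod systems. In Sec. 3 we prove that their relative entropies are universal. In Sec. 4 we compute them in a solvable ensemble. In Sec. 5 we relate them to $b$ and prove Theorem 1. Sec. 6 gives numerical values and Sec. 7 concludes. Two technical proofs are in the appendices.

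## 2 Salient Features of the Ising Chain and of Rod Systems

In Sec. 2.1 we recall the law of the signs, and in Sec. 2.2 we generalise it. Sec. 2.3 collects the deterministic estimates used throughout. Constants $c,C>0$ may change from line to line.

### 2.1 A Segment of Frozen Spins

In the ground state on a ring of $M$ sites, the signs $\kappa_j$ have the law $2^{-M}\det(1+\kappa Q^M)$, where $Q^M_{xy}=1/[M\sin(\pi(x-y+\frac12)/M)]$ [4]. By duality this is also the law of the transverse spins. The entropy of $\ell+1$ spins $\epsilon_j$ is $H_\ell+\ln2$.

Summing over a sign deletes its row and column. For $M\to\infty$ we thus obtain a stationary law $\mathbb P$ with marginals

$$2^{-|\Sigma|}\det(1+\kappa Q^\infty)_\Sigma,\qquad Q^\infty_{xy}=\frac1{\pi(x-y+\frac12)},\tag{4}$$

on finite sets $\Sigma$. We label the sites by half-integers.

### 2.2 Rod Systems

A *rod system* is a family of disjoint intervals $E_j=[x_j^-,x_j^+]$, $j=1,\dots,N$, with union $E$. Put $X^\pm=\mathrm{diag}(x^\pm_j)$. Define $\varrho$, with $\varrho(\infty)=1$, and $c_j^\pm>0$ by

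$$\varrho(\zeta)^2=\prod_j\frac{\zeta-x_j^+}{\zeta-x_j^-}=1-\sum_j\frac{(c_j^-)^2}{\zeta-x_j^-},\qquad \varrho(\zeta)^{-2}=1+\sum_j\frac{(c_j^+)^2}{\zeta-x_j^+}.$$

Set $Q_{jk}=c_j^+c_k^-/(x_j^+-x_k^-)$ and $\phi_\zeta=\varrho(\zeta)^{-1}(\zeta-X^-)^{-1}c^-$. Partial fractions give $Q\in SO(N)$, $Qc^-=c^+$, and

$$Q\phi_\zeta=\varrho(\zeta)(\zeta-X^+)^{-1}c^+,\qquad \phi_\zeta^T\phi_{\zeta'}=\frac{\varrho(\zeta)/\varrho(\zeta')-\varrho(\zeta')/\varrho(\zeta)}{\zeta-\zeta'} .\tag{5}$$

In particular $\|\phi_\zeta\|^2\le1/|\mathrm{Im}\,\zeta|$. Cauchy's determinant formula gives the principal minors

$$\det Q_I=\exp\Big(-\frac12\sum_{i\in I,\,j\notin I}v_{ij}\Big),\qquad v_{ij}=\int_{E_i}\int_{E_j}\frac{dx\,dy}{(x-y)^2}.\tag{6}$$

For a diagonal *damping* $\delta$ define

$$\tau_\delta(\kappa)=\det(1+e^{-\delta}\kappa Q),\qquad p_\delta=2^{-N}\tau_\delta .$$

Comparing the moments of $\kappa$ with Eq. (6) gives the **flip representation** of $p_\delta$ for $\delta\ge0$. Start with all signs $+1$. Flip each pair $\{i,j\}$ a Poisson number of times with mean $v_{ij}/4$. Flip each single sign $j$ a Poisson number of times with mean $\delta_j/2$. All these numbers are independent. In particular $p_0$ lives on *even* $\kappa$, those with $\det\kappa=1$.

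Setting $\delta=\infty$ on a set $B$ of rods *deletes* them. By Eq. (6), this is equivalent to passing to the smaller rod system with the extra damping $\frac12\sum_{k\in B}v_{jk}$.

The *lattice* has the rods $[x-\frac14,x+\frac14]$. For these, $v_{xy}=v(x-y)$ with $v(d)=-\ln(1-1/(4d^2))$, and $\frac12\sum_{d\ne0}v(d)=\ln\frac\pi2$. Comparing minors gives

$$\det(1+e^{-\delta}\kappa Q^\infty)_\Sigma=\tau_{\delta+\delta^\Sigma},\qquad \delta^\Sigma_x=\frac12\sum_{y\notin\Sigma}v(x-y).\tag{7}$$

We call this *the lattice on $\Sigma$ with damping $\delta$*.

### 2.3 Resolvent Bounds

We allow complex dampings with $|\mathrm{Im}\,\delta_j|\le\frac12\mathrm{Re}\,\delta_j$, and $\delta_j=\infty$ as a limit. Put

$$R=(1+e^{-\delta}\kappa Q)^{-1},\qquad n_j=1-R_{jj}=-\frac{\partial\ln\tau_\delta}{\partial\delta_j},\qquad \Gamma(\zeta',\zeta)=\phi_{\zeta'}^T(1-R)\phi_\zeta .$$

For $\psi(x)=(x-\zeta')/(x-\zeta)$ one checks

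$$\psi(X^+)\,Q\,\psi(X^-)^{-1}=Q+(\zeta'-\zeta)\frac{\varrho(\zeta')}{\varrho(\zeta)}\,Q\phi_\zeta\phi_{\zeta'}^T .\tag{8}$$

Taking determinants yields

$$\frac{\tau_{\delta-\nu}}{\tau_\delta}=1+(\zeta'-\zeta)\,e^{\sum_j\nu_j/2}\,\Gamma(\zeta',\zeta),\qquad \nu_j=\int_{E_j}\frac{(\zeta'-\zeta)\,dx}{(x-\zeta)(x-\zeta')} .\tag{9}$$

Given a centre $x_0$ and a scale $r$, let

$$\omega_j=\int_{E_j}\frac{r\,dx}{(x-x_0)^2+r^2},\qquad d_j=\min(1,\mathrm{Re}\,\delta_j).$$

Note that $\sum\omega_j<\pi$. We say that $\delta$ has *strength $K$ at $(x_0,r)$* if $d_j\ge K\omega_j$ for all $j$. In the next lemma we use affine coordinates with $x_0=0$ and $r=1$.

**Lemma 2.** *Parts (a) and (b) hold for every rod system. In (c)–(e) the dampings have strength $K\ge K_0>0$, and the constants depend only on $K_0$ and $\chi$.*

*(a) For even $\kappa$ and $s\ge0$, $\ 0<\tau_{s\omega}\le\cosh(\pi s/2)\,\tau_0$.*

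*(b) If $\delta>0$ is real and $|\delta'-\delta|\le\varepsilon\delta$ with $\varepsilon\le\frac34$, then $|n_j(\delta')-n_j(\delta)|\le8\varepsilon(1+|n_j(\delta)|)$.*

*(c) $\sum_j\omega_j|n_j|\le C$.*

*(d) For $|\zeta|,|\zeta'|\le10$ and $y=\min(1,|\mathrm{Im}\,\zeta|,|\mathrm{Im}\,\zeta'|)$, $\ |\Gamma(\zeta',\zeta)|\le Cy^{-C}$.*

*(e) Let $\chi$ or $1-\chi$ belong to $C_c^\infty(-9,9)$. Suppose that $(\kappa,\delta)=(\kappa',\delta')$ and $\mathrm{Re}\,\delta\le2$ on all rods meeting $\mathrm{supp}\,\chi$. Then*

$$\sum_{j:\ \chi=1\text{ on }E_j}d_j\,|n_j-n_j'|\le\frac CK+\iint|\Gamma-\Gamma'|\,d\mathfrak m\,d\mathfrak m\le C .$$

*Here $\mathfrak m$ is a fixed measure on $|\zeta|\le10$ that integrates every power of $1/|\mathrm{Im}\,\zeta|$.*

The proof is in Appendix A.

## 3 Universality of Relative Entropies

In Sec. 3.1 we construct a positive kernel between the signs of any two rod systems. In Sec. 3.2 we use it to compare systems on a fixed interval. Sec. 3.3 treats long systems.

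### 3.1 A Positive Kernel

Let the rods lie in $(-1,1)$ and let $\kappa$ be even. Put $U=\kappa Q$ and $\mathsf C=(1-U)(1+U)^{-1}$, which exists by Lemma 2(a) and is antisymmetric. Write $\varrho'=\varrho(\zeta')$. By Eq. (5),

$$\mathcal G(\zeta,\zeta'):=\frac{\varrho}{\varrho'\,(\zeta-\zeta')}-\phi_\zeta^T(1+U)^{-1}\phi_{\zeta'}=\frac{\varrho/\varrho'+\varrho'/\varrho}{2(\zeta-\zeta')}-\frac12\phi_\zeta^T\mathsf C\phi_{\zeta'} .\tag{10}$$

For a function $f$ let $f_j^\pm=\lim|\zeta-x_j^\pm|^{1/2}f(\zeta)$, with the limit taken from the gap adjacent to $x_j^\pm$. For $f=\mathcal G(\cdot,\zeta')$, the first expression gives $f^-=-U(1+U)^{-1}\phi_{\zeta'}$ and $f^+=-Q(1+U)^{-1}\phi_{\zeta'}$. Hence

$$f_j^-=\kappa_jf_j^+ .\tag{11}$$

Substitute $\zeta=\frac12(z+1/z)$ with $|z|<1$. Let $\jmath(z)=\sqrt{(1-z^2)/2}\,/z$, so that $\jmath^2=-d\zeta/dz$. The expansion

$$\jmath(z)\jmath(z')\,\mathcal G=\frac1{z'-z}+\sum_{r,s\ge0}A_{rs}z^rz'^s$$

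defines a real antisymmetric matrix $A=A(\kappa)$ whose entries grow subexponentially. For a finite set $S\subset\{0,1,\dots\}$ of even size put $e_S=\sum_{r\in S}(r+\frac12)$.

We use the standard Pfaffian summation formulas [13], among them

$$\Big(\sum_S\mathrm{Pf}A_S\,\mathrm{Pf}A'_S\Big)^2=\det(1-AA').\tag{12}$$

**Lemma 3.** *For any two rod systems in $(-1,1)$, any even $\kappa,\kappa'$ and $0<\vartheta<1$,*

$$\mathcal K(\kappa,\kappa'):=\sum_S\vartheta^{e_S}\,\mathrm{Pf}A_S\,\mathrm{Pf}A'_S>0 .$$

*Proof.* Let $D=\mathrm{diag}(\vartheta^{r+1/2})$, so that $\mathcal K^2=\det(1-DA'DA)$. Since $\mathcal K\to1$ as $\vartheta\to0$, it suffices to exclude zeros.

At a zero there are real vectors $a\ne0$ and $a'$ with $a=DA'a'$ and $a'=DAa$. Their entries are $O((\vartheta+\varepsilon)^s)$ for every $\varepsilon>0$. On $\vartheta<|z|<1$ put

$$F(z)=\sum_sa_s\Big(-z^{-s-1}+\sum_rA_{rs}z^r\Big),$$

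and define $\tilde F$ in the same way from $a'$ and $A'$. Comparing coefficients gives

$$F(z)=-\frac{\sqrt\vartheta}{z}\,\tilde F(\vartheta/z).\tag{13}$$

The function $f=F/\jmath$ is a contour integral of $\mathcal G(\cdot,\zeta')$ over $\zeta'$. So it satisfies Eq. (11), and $\varrho f$ is real and meromorphic near $[-1,1]$. In particular $f^2\ge0$ on the gaps and $f^2\le0$ on the rods. The same holds for $\tilde f=\tilde F/\jmath$.

Consider the bounded harmonic function $\mathcal H=\mathrm{Im}\int f^2d\zeta=-\mathrm{Im}\int F^2dz$ on the lower half of the annulus. By Eq. (11), it takes one value on all gaps of the outer arc, which we choose to be zero. On rod $j$ it equals $\pi(f_j^+)^2$. Its inward derivative in the coordinate $\zeta$ is $f^2$. It vanishes on the two real sides, where $F$ is real. By Eq. (13), it has the same structure on the inner arc, with $\tilde f$ in place of $f$.

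Thus $\mathcal H>0$ inside. By Hopf's lemma, $f$ has no zero on the gaps or on the sides. Also $f_j^+\neq0$, because otherwise $\mathcal H$ would vanish on rod $j$ with a non-positive inward derivative.

Eq. (11) and $\prod\kappa_j=1$ now give $f(1)f(-1)>0$. As $\jmath$ is odd, $F(z)F(-z)<0$ for real $z$. The same is true for $\tilde F$, and this contradicts Eq. (13). ∎

### 3.2 Systems on a Fixed Interval

For continuous $V\ge0$ let $X_V=\tau_\delta/\tau_0$ with $\delta_j=\int_{E_j}V$. The flip representation gives

$$p_{\delta'}\ge e^{-\sum(\delta'_j-\delta_j)/2}\,p_\delta\qquad\text{for }\delta'\ge\delta .$$

With Lemma 2(a) it follows that $c\le X_V\le C$, uniformly over rod systems in a fixed interval.

**Proposition 4.** *Consider rod systems in a fixed bounded open interval on which $1_E\to\frac12$ weakly. Under $p_0$, the joint law of finitely many $X_V$ converges. The limit does not depend on the sequence.*

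*Proof.* Take the interval to be $(-1,1)$. It suffices to show that any two such sequences, which we distinguish by a prime, have asymptotically equal laws.

*Step 1: orthonormality.* For two even sign vectors of one system,

$$1-\mathsf C_1\mathsf C_2=2(1+U_1)^{-1}(\kappa_1+\kappa_2)Q(1+U_2)^{-1}.$$

By Eq. (12), the square matrix $\big(p_0(\kappa)^{1/2}\,\mathrm{Pf}\,\mathsf C_I\big)_{\kappa,I}$ therefore has orthonormal rows. Hence the functions $\mathrm{Pf}\,\mathsf C_I$ are orthonormal in $L^2(p_0)$.

*Step 2: the limit of $A$.* Expand $\jmath\,\phi_\zeta/\sqrt2=\sum_r\Phi_rz^r$. Then Eq. (10) reads $A=A^0-\Phi^T\mathsf C\Phi$, with $A^0$ non-random. Weak convergence gives $\varrho^2\to(1-z)/(1+z)$ locally uniformly. By Eqs. (10) and (5),

$$\sum A^0_{rs}z^rz'^s\to0,\qquad\sum\Phi_r^T\Phi_s\,z^rz'^s\to\frac1{1-zz'}$$

locally uniformly in the bidisc.

Let $W$ map the basis vector $S$ to $\vartheta^{e_S/2}\mathrm{Pf}A_S\in L^2(p_0)$. The Pfaffian summation formulas write $W$ as a product of three maps:

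- the exponential of the contraction with $D^{1/2}A^0D^{1/2}$, which tends to the identity in norm because the entries of this matrix tend to zero in $\ell^1$;
- the exterior power of $\Phi D^{1/2}$;
- up to signs, the isometry of Step 1.

Consequently $W^*W\to\mathrm{diag}(\vartheta^{e_S})$ in norm.

*Step 3: positivity.* The operator $\mathcal T=WW'^*$ has the positive kernel $\mathcal K$ and norm at most $1+o(1)$. For finitely supported real $u$ put $g=\sum u_S\mathrm{Pf}A_S$, and define $g'$ likewise. Step 2 gives $\|\mathcal Tg'-g\|\to\|(1-\vartheta^{e})u\|$. Positivity gives $(\mathcal Tg')_+\le\mathcal T(g'_+)$. Hence

$$\limsup\big(\|g_+\|-\|g'_+\|\big)\le\|(1-\vartheta^e)u\| .$$

Let $\vartheta\to1$ and exchange the two sequences. For every finite linear combination $Y$ of the $A_{rs}$ and every real $a$ we get

$$\mathbb E(Y-a)_+^2-\mathbb E(Y'-a)_+^2\to0.$$

Third differences in $a$ are compactly supported splines, whose span is dense in $C_0(\mathbb R)$. Second moments are bounded. So the finite-dimensional laws of $A$ are asymptotically equal, and with them those of $\Gamma=\frac12\phi^T(1-\mathsf C)\phi$.

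*Step 4: the ratios.* Suppose $V=-\psi'/\psi$, where $\psi$ is real and rational, with $\psi(\infty)=1$ and with simple zeros and poles off $[-1,1]$. As in Eq. (8), $\psi(X^+)Q\psi(X^-)^{-1}-Q$ has bounded rank. So $X_V$ is a polynomial in finitely many values of $\Gamma$, with convergent coefficients. Such $V$ are uniformly dense, and the flip representation gives $\mathbb E|X_V-X_{V'}|\le\int|V-V'|$. ∎

### 3.3 Long Systems

Fix $t>0$. Constants in this subsection and in Sec. 4 depend on $t$. We consider systems $\mathcal S$ in an interval $[x_0,x_0e^T]\subset(0,\infty)$ with

$$\gamma_j:=\int_{E_j}\frac{dx}x\le\frac1{10(1+t)} .$$

For real $\delta\ge\gamma/8$ put

$$\mathcal L_\delta=\ln\frac{\tau_\delta}{\tau_{\delta+t\gamma}}=\int_0^t\sum_j\gamma_j\,n_j(\delta+s\gamma)\,ds .$$

Write $\mathcal L_{\mathcal S}=\mathcal L_{\gamma/4}$, and let $\mathbb E^0$ be the expectation under $p_{\gamma/4}$. Then $\mathcal D(\mathcal S)=\mathbb E^0\mathcal L_{\mathcal S}$ is a relative entropy. It is invariant under dilations.

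All these dampings have strength $\frac14$ at $(0,r)$ for every $r$. Lemma 2 therefore has three consequences.

1. The rods meeting $[r/10,10r]$ contribute $O(1)$ to $\sum\gamma_j|n_j|$. So $|\mathcal L_\delta|\le C(1+T)$. Changing $\delta$ to $\delta'$ changes $\ln\tau$ by at most $C\sum_k\max|\delta_j-\delta_j'|/\gamma_j$, where the maximum runs over rods meeting $[2^k,2^{k+1}]$.
2. Suppose $\delta\le1$ outside $[r/2,2r]$. Then any change of $\kappa$ and $\delta$ inside this window changes $\mathcal L_\delta$ by $O(1)$. This is part (e), with $\chi$ vanishing near the window.
3. Under the same condition, split $\mathcal S$ at $r$ into two parts. Up to $O(1)$, $\mathcal L_\delta$ is the sum of the two values obtained by deleting either part. This is part (e), with $\chi$ a smooth step.

**Lemma 5.** *Split $\mathcal S$ at a point into $\mathcal A$ and $\mathcal B$. Then $\mathcal D(\mathcal S)=\mathcal D(\mathcal A)+\mathcal D(\mathcal B)+O(1)$. The same holds for $\ln\mathbb E^0e^{\mu\mathcal L}$ when $|\mu|\le1$.*

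*Proof.* Let the point be $r$. Outside $[r/2,2r]$, the extra damping caused by deleting one part is at most $C\gamma_j\min(x_j^-/r,\,r/x_j^-)$. So statements 1–3 give $\mathcal L_{\mathcal S}=\mathcal L_{\mathcal A}+\mathcal L_{\mathcal B}+O(1)$ for every $\kappa$.

The signs of $\mathcal S$ arise from independent samples for $\mathcal A$ and $\mathcal B$ by adding the pair flips between the two parts. Those inside the window cost $O(1)$ together. The number of the others is Poisson with bounded mean, and each costs $O(1)$ by statement 2. ∎

Divide the interval into cells of logarithmic length $r$, and set

$$\Delta_r(\mathcal S)=\frac1T\sum_{\text{cells}}\Big|\int_{E\cap\text{cell}}\frac{dx}x-\frac r2\Big| .$$

**Proposition 6.** *There is a number $\Lambda(t)$ such that $\mathcal D(\mathcal S)/T\to\Lambda(t)$ along every sequence with $T\to\infty$ and $\Delta_{1/n}\to0$ for all $n$.*

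*Proof.* Cut $\mathcal S$ into blocks of integer logarithmic length $T_0$. By Lemma 5 this costs $O(1)$ per block.

In each block, condition $\kappa$ to be even. The conditioned and unconditioned flips can be coupled so that $O(\sqrt{T_0})$ of them differ on average. So the conditioning costs $O(\sqrt{T_0})$.

The conditioned expectation is $\mathbb E[X_V\ln(X_V/X_{V'})]/\mathbb EX_V$ under $p_0$, with $V=1/(4x)$ and $V'=V+t/x$. By Proposition 4, it is close to a number depending only on $T_0$ for all but a vanishing fraction of the blocks. Let $T_0\to\infty$. ∎

## 4 A Solvable Ensemble

Proposition 6 lets us choose the rods freely. In Sec. 4.1 we choose them at random so that the eigenvalues of $\kappa Q$ have an explicit density. We study the free energy of this ensemble in terms of the rods in Sec. 4.2, and in terms of the eigenvalues in Sec. 4.3. In Sec. 4.4 we obtain $\Lambda(t)$.

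### 4.1 Joint Density of the Eigenvalues

Take rods $[\zeta_j,q\zeta_j]$ with ordered $\zeta_j=e^{u_j}$ and $q=e^\alpha$, so that $\gamma_j=\alpha$. Put $Z=X^-$, $U=\kappa Q$ and $\sigma=\sinh(\alpha/2)$. From $X^+Q-QX^-=c^+(c^-)^T$ we get

$$qU^TZU=Z+c^-(c^-)^T .$$

For $N=2m$ and even $\kappa$, write the eigenvalues of $U$ as $-e^{\pm i\theta_j}$ with ordered $\theta_j\in(0,\pi)$. Let $e^{\xi_j}$ be the corresponding diagonal entry of $Z$ in the eigenbasis of $U$. Define

$$\varphi(\theta)=\ln\Big(1+\frac{\sigma^2}{\sin^2(\theta/2)}\Big),\qquad w_\alpha(\theta)=\frac{|1-e^{-\alpha/4+i\theta}|^2}{\sin\theta\,\sqrt{\sin^2\theta+\sigma^2}} .$$

**Lemma 7.** *The image of the measure $e^{\frac12\sum_{i<j}v_{ij}}\,p_{\gamma/4}(\kappa)\,du$ on even $\kappa$ is $\prod_{j\le m}\frac\sigma2w_\alpha(\theta_j)\,d\theta_j\,d\xi_j$, with $\xi\in\mathbb R^m$. Moreover $\mathrm{tr}\,Z=2\sum e^{\xi_j}$ and*

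$$\ln\det Z=\sum_j\big(2\xi_j-\varphi(2\theta_j)\big)-2\sum_{j<k}\big(\varphi(\theta_j-\theta_k)+\varphi(\theta_j+\theta_k)\big).\tag{14}$$

*Proof.* Consider real symmetric $Z$, vectors $a\in\mathbb R^N$ and Haar distributed $U\in SO(N)$, with the measure

$$\delta_{\rm Dirac}(qU^TZU-Z-aa^T)\,dZ\,da\,dU .$$

The argument of the delta function is an invertible affine function of $Z$, with zero $Z=\sum_{k\ge1}q^{-k}U^kaa^TU^{-k}\ge0$. The eigenvalues of $Z$ interlace with those of $Z+aa^T$, so $q\zeta_j\le\zeta_{j+1}$. Off a proper analytic subset these inequalities are strict and $\zeta_1>0$.

After an orthogonal conjugation we then have $Z=X^-$ and $a=c^-$, since the two spectra determine the $a_j^2$. Also $U=\kappa Q$, since $UQ^T$ commutes with $Z$. By invariance of the Haar measure, $\kappa$ is uniform among even vectors. We now evaluate the measure in two ways. Here $\Delta$ denotes the modulus of the Vandermonde determinant.

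*Diagonalising $Z$.* Under $da$, the eigenvalues $y_j$ of $Z+aa^T$ have the density $\Delta(y)\prod_{j,k}|y_j-\zeta_k|^{-1/2}$. Indeed,

$$a_k^2=-\frac{\prod_j(\zeta_k-y_j)}{\prod_{l\ne k}(\zeta_k-\zeta_l)},$$

and $y\mapsto(a_k^2)$ has Jacobian $\Delta(y)/\Delta(\zeta)$. The measure $dZ$ contributes $C_N\Delta(\zeta)$. The average over $U$ sets $y=q\zeta$ and contributes $1/(C_N\Delta(y))$, with the same constant $C_N$. The result is

$$\Delta(\zeta)\prod_{j,k}|q\zeta_j-\zeta_k|^{-1/2}d\zeta=q^{-N(N-1)/4}(q-1)^{-m}\sqrt{\det Z}\;e^{\frac12\sum_{i<j}v_{ij}}\,du .$$

*Diagonalising $U$.* If $U$ has eigenvalues $z_j$, then $Z_{jk}=a_j\bar a_k/(q\bar z_jz_k-1)$. Put $\Pi=\prod_{j,k}|qz_j-z_k|^{1/2}$. Cauchy's formula gives Eq. (14) and

$$\sqrt{\det Z}=q^{N(N-1)/4}\,\frac{\Delta(z)}{\Pi}\prod_{j\le m}|a_j|^2.$$

Integrating out $Z$ divides by $\prod_{j\le k}|qz_jz_k-1|=\Pi\prod_{j\le m}|qe^{2i\theta_j}-1|$. Further, $da=\prod_{j\le m}2\pi|a_j|^2d\xi_j$, and Weyl's density is $2(2\pi)^{-m}\Delta(z)\prod d\theta_j/(2\sin\theta_j)$. The result is

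$$2q^{-N(N-1)/4}\sqrt{\det Z}\prod_{j\le m}\frac{d\theta_j\,d\xi_j}{2\sin\theta_j\,|qe^{2i\theta_j}-1|}.$$

Equate the two results and multiply by $2^{N-1}p_{\gamma/4}=\frac12\det(1+e^{-\alpha/4}U)$. ∎

Put $\lambda=\theta/\alpha$ and $Y=N\alpha t/2-\mathcal L_{\mathcal S}$. For even $N$ and $\kappa$, $Y$ is a linear statistic:

$$Y=\sum_jg_\alpha(\theta_j),\qquad g_\alpha=\ln\frac{\sin^2\frac\theta2+\sinh^2\frac{\alpha(t+1/4)}2}{\sin^2\frac\theta2+\sinh^2\frac\alpha8}\ \xrightarrow{\ \alpha\to0\ }\ g(\lambda)=\ln\frac{\lambda^2+(t+\frac14)^2}{\lambda^2+\frac1{16}} .$$

### 4.2 The Gas of Rods

Give each rod the fugacity $y=(e^s/\pi\alpha\sigma)^{1/2}$. For rods in an interval of logarithmic length $T$, and $|\mu|\le1$, define

$$\Omega(T;s,\mu)=\sum_Ny^N\int e^{\frac12\sum_{i<j}v_{ij}}\;\mathbb E^0e^{\mu Y}\,du .$$

Since $v_{ij}\ge0$, Lemma 5 gives $\Omega(T+T')\ge c\,\Omega(T)\Omega(T')$, with $c=1$ for $\mu=0$.

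For an upper bound, take cells of logarithmic length $r$ and group the rods by the cell containing their left end.

- If a group is preceded by a gap of logarithmic length $d$, its interaction with all rods to its left contributes at most $(1-e^{-d})^{-1/2}$.
- Integrating this factor over the position of the group gives at most $C(1+r)$.
- The shapes of a group, modulo translation, have total weight at most $(\Omega(r+2\alpha)-1)/\alpha$.

Integrating from right to left bounds the partition function by a product with one factor

$$1+C\alpha^{-1}(1+r)\big(\Omega(r+2\alpha)-1\big)\tag{15}$$

per cell. This also holds if the fugacity depends on the cell. Taking $r=1$ gives $\ln\Omega(T)\le C_\alpha\,y\,(1+T)$ for bounded $y$. Hence $f_\alpha(s,\mu)=\lim T^{-1}\ln\Omega$ exists. It is convex in $(s,\mu)$.

Now replace the interval by the weight $(\det Z)^\hbar e^{-\mathrm{tr}Z}$, and call the partition function $\Omega^\hbar$. For $u<0$ this weight shifts $s$ to $s+2\hbar u$, and for $u>0$ it acts as a wall. Apply the two bounds above cell by cell, and let $\hbar\to0$ and then $r\to\infty$. This gives

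$$\lim_{\hbar\to0}2\hbar\ln\Omega^\hbar=\int_{-\infty}^sf_\alpha(s',\mu)\,ds' .\tag{16}$$

The tail $s'\to-\infty$ causes no difficulty. There, $r^{-1}$ times the logarithm of (15) is $O(ry)$ for $y\le r^{-2}$, and $O(y+r^{-1}\ln r)$ otherwise.

Eq. (16) remains true if we restrict to even $N$ and $\kappa$, as we do from now on. Indeed, in the lower bound one extra cell can hold zero rods or one rod, and at fixed $\alpha$ a sign flip changes the weight by a bounded factor.

### 4.3 The Gas of Eigenvalues

By Lemma 7, each $\xi_j$ integrates to $\int e^{2\hbar\xi-2e^\xi}d\xi=(1+O(\hbar))/(2\hbar)$. Thus $\Omega^\hbar$ describes a gas on $0<\lambda<\pi/\alpha$ with fugacity

$$\frac{1+O(\hbar)}{4\pi\hbar}\,\mathcal W\,e^{-\hbar\varphi(2\theta)},\qquad\mathcal W=e^{s+\mu g_\alpha}w_\alpha .$$

Its pair potential is $4\pi\hbar\,k_\alpha$, where $k_\alpha=\frac1{2\pi}[\varphi(\theta-\theta')+\varphi(\theta+\theta')]$. This kernel is non-negative and has unit integral in $\lambda'$. It is positive definite, since $\varphi$ has Fourier coefficients $(1-e^{-\alpha|n|})/|n|$.

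**The end regions.** At distance $e^{-u}\le1$ from either end we have $\mathcal W\le c_\alpha e^{u}$, with $c_\alpha=O(\alpha^{-2})$. Particles near one end, with $u_j\ge u_0\ge2$, have energy at least $\hbar\sum_{j,k}\min(u_j,u_k)$, including the self-interaction. Integrating over their spacings bounds their partition function by

$$\sum_n\Big(\frac{c_\alpha}{4\hbar^2}\Big)^n\frac{e^{-\hbar n^2u_0}}{n!^2}\le\exp\frac1\hbar\Big(\frac{a^2}{u_0}+\sqrt{c_\alpha}\,e^{-a}\Big)\qquad\text{for every }a>0.\tag{17}$$

Since the interaction is repulsive, removing the two end regions changes $\ln\Omega^\hbar$ by at most twice this exponent.

**The remaining compact interval.** Here $\mathcal W$ is bounded. The strictly concave functional

$$\int P\Big(1-\ln\frac P{\mathcal W}\Big)d\lambda-\frac12\langle P,k_\alpha P\rangle$$

has a unique maximiser, which solves $P=\mathcal We^{-k_\alpha P}$. Call the maximum $\mathcal M_{u_0}$. Positive definiteness gives, for every $P_1$,

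$$\mathcal M_{u_0}\le\int\mathcal W\,e^{-k_\alpha P_1}d\lambda+\frac12\langle P_1,k_\alpha P_1\rangle ,\tag{18}$$

with equality at the maximiser.

As $\hbar\to0$, $4\pi\hbar$ times the logarithm of the partition function on this interval tends to $\mathcal M_{u_0}$. The lower bound is Jensen's inequality for a Poisson process of intensity $P/(4\pi\hbar)$.

For the upper bound, replace $\varphi$ by $\ln[(\sin^2\frac\theta2+\sigma^2)/(\sin^2\frac\theta2+\varepsilon^2)]$. This kernel is smaller, bounded and still positive definite. Bound the quadratic energy below by its tangent at $P$ and sum the resulting ideal gas. Letting $\varepsilon\to0$ gives the right side of Eq. (18).

Together with Eqs. (16) and (17), this shows

$$2\pi\int_{-\infty}^sf_\alpha(s',\mu)\,ds'=\mathcal M(s,\mu):=\lim_{u_0\to\infty}\mathcal M_{u_0},\qquad\mathcal M-\mathcal M_2=O(\ln^2\alpha).\tag{19}$$

Let $P_{\alpha,u_0}$ be the maximiser at $\mu=0$. It satisfies $\int P_{\alpha,u_0}\le\mathcal M$. Insert it into the functional and into Eq. (18) at $\mu\ne0$. The two bounds agree up to $O_\alpha(\mu^2)$, uniformly in $u_0$. Therefore

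$$\partial_\mu\mathcal M(s,0)=\lim_{u_0\to\infty}\int g_\alpha P_{\alpha,u_0}\,d\lambda .\tag{20}$$

### 4.4 The Limit of Short Rods

**Proposition 8.** *The following derivative exists, and*

$$\Lambda(t)=\frac t4-\frac1{2\pi}\frac d{ds}\bigg|_{s_*}\int_0^\infty g\,P_s\,d\lambda .$$

*Proof.* *Step 1: the density of rods.* In the variable $\theta$, the kernel $k_\alpha$ is an approximate identity as $\alpha\to0$, and $w_\alpha\to1/\cos^2\frac\theta2$. Let $B(\theta)$ solve $Be^B=e^s/\cos^2\frac\theta2$. We claim that

$$\alpha\mathcal M(s,0)\to\int_0^\pi\Big(B+\frac12B^2\Big)d\theta .$$

For the lower bound, insert $B$, restricted to a compact subinterval, into the functional. For the upper bound, use Eqs. (19) and (18) with $u_0=2$ and $P_1=B+\varepsilon(\pi-\theta)^{-1/4}$. Then $w_\alpha e^{-k_\alpha P_1}$ is uniformly bounded, so dominated convergence applies. Finally let $\varepsilon\to0$.

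By convexity, $\alpha f_\alpha(s,0)\to f(s):=\frac1{2\pi}\int_0^\pi B\,d\theta$. The substitution $B=\beta_s+x$ gives

$$2f'(s)=\frac1\pi\int_0^\pi\frac{B\,d\theta}{1+B}=\frac1\pi\int_0^\infty\frac{dx}{\sqrt{(1+x/\beta_s)e^x-1}} .$$

By Eq. (1), $2f'(s_*)=\frac12$.

*Step 2: equidistribution.* Set $\mu=0$ and let $N_i$ be the number of rods in cell $i$. For $a>0$, bound $\mathbb E\exp(a\sum_i|N_i-r/2\alpha|)$ by (15), with the parameters $s\pm2a$ in each cell, and use $\Omega(r)\le e^{rf_\alpha}$. Jensen's inequality yields

$$\limsup_{\alpha\to0}\,\limsup_{T\to\infty}\,\mathbb E\Delta_r\le\frac1a\max_\pm\Big[f(s\pm2a)-f(s)\mp\frac a2\Big]\ \xrightarrow{\ a\to0\ }\ \Big|2f'(s)-\frac12\Big| .$$

Since $Y/T$ is bounded, Proposition 6 gives $\mathbb EY/T\to t/4-\Lambda(t)$ when $T\to\infty$, then $\alpha\to0$, then $s\to s_*$.

*Step 3: the eigenvalue side.* Convexity in $\mu$ and Eqs. (19) and (20) give

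$$\lim_{T\to\infty}\int_{s_1}^{s_2}\frac{\mathbb EY}T\,ds=\frac1{2\pi}\big[\partial_\mu\mathcal M(s,0)\big]_{s_1}^{s_2}.$$

By Lemma 12 in Appendix B, $\partial_\mu\mathcal M(s,0)\to\int_0^\infty gP_s$ as $\alpha\to0$. Divide by $s_2-s_1$ and let $s_1,s_2\to s_*$. ∎

## 5 Strong Damping and the Logarithmic Term

We return to the lattice and apply the damping $t/(2|x|)$ with large $t$. Sec. 5.1 provides a law of large numbers. In Secs. 5.2 and 5.3 we use it to evaluate the damped free energies. Sec. 5.4 combines the results.

We first smooth the damping. Fix a smooth odd non-decreasing function $\Theta$ with $\Theta'(0)>0$ and $\Theta=1$ on $[\frac12,\infty)$. Let $\Theta_\varepsilon$ be its moving average over a centred window of length $\varepsilon\le1$. Set

$$\delta^L_x=\frac{t\,\Theta_\varepsilon(x/L)}{2x} .$$

Let $\delta^*=\delta^{L_0}$, where $L_0=Ct$ is chosen so that $\delta^*\le1$. Write $\mathcal F_\Sigma[\delta]=\mathbb E\ln\det(1+e^{-\delta}\kappa Q^\infty)_\Sigma$. The index 2 stands for $\Sigma=[-\ell,\ell]$, and the index 1 for $\Sigma=[0,\ell]$. By Eq. (4),

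$$I_\ell=\big(\mathcal F_2[\delta^*]-2\mathcal F_1[\delta^*]\big)+\big(\mathcal F_2[0]-\mathcal F_2[\delta^*]\big)-2\big(\mathcal F_1[0]-\mathcal F_1[\delta^*]\big).\tag{21}$$

Changing $\varepsilon$ alters $\delta^*$ at finitely many sites, and so changes each term by $O_t(1)$.

On $\Sigma=[0,\ell]$ we have $\delta^\Sigma_x=\frac14\gamma_x+O(x^{-2})+O(1/(\ell-x))$ and $\delta^*_x=t\gamma_x+O_t(x^{-3})$. Statements 1–3 of Sec. 3.3 and the flip argument of Lemma 5 remove these errors, and the first $O_t(1)$ rods, at cost $O_t(1)$. Proposition 6 then gives

$$\mathcal F_1[0]-\mathcal F_1[\delta^*]=\Lambda(t)\ln\ell+o(\ln\ell).\tag{22}$$

### 5.1 A Law of Large Numbers

Let $I$ be a block of $m$ sites, and let $3I$ be the concentric block of $3m$ sites. Let $n_I$ be the average of $n_x$ over $I$. Let $n_I^w$ be the same average after deleting all rods outside $3I$. Suppose the damping is of order $\delta_0\le1$ on $3I$ and has strength $c\delta_0m\ge K_0$ at the centre and scale of $I$. Lemma 2(c) and (e) give

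$$|n_I|\le C,\qquad|n_I-n_I^w|\le\frac C{\delta_0m}.\tag{23}$$

For constant damping $\delta$ let $\bar n_m(\delta)=\mathbb En_I^w$. Let $\bar n(\delta)=\mathbb En_x$ on the infinite lattice. It is the limit of the finite-volume values, by strong convergence of the resolvents. So $\bar n$ is bounded and analytic in the allowed sector, and $|\bar n_m-\bar n|\le C/(|\delta|m)$.

**Lemma 9.** *(a) Suppose that deleting all rods outside a block $J$ leaves the lattice on $J$, with real damping $\delta_0(1+O(\varepsilon))\le1$. Suppose the full system has strength $c\delta_0|J|$ at the centre and scale of $J$, and the signs in $J$ have law $\mathbb P$. Then*

$$\mathbb E|n_J-\bar n(\delta_0)|\le C\varepsilon+o(1)\qquad\text{as }\delta_0|J|\to\infty.$$

*(b) The limit $n_*=\lim_{\delta\downarrow0}\bar n(\delta)$ exists.*

*Proof.* (a) Divide $J$ into blocks of $m$ sites, with $1\ll\delta_0m\ll\delta_0|J|$. By Eq. (23) and Lemma 2(b), we may replace each block average by $n^w_I$ at constant damping $\delta_0$. By the flip representation, two windows at distance $km$ can be coupled to independent ones with failure probability $O(k^{-2})$. So the variance of the average tends to zero.

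(b) Take the system of $\ell$ lattice rods with $\kappa$ drawn from $p_0$. By Proposition 4, the quantity

$$\frac1{\varepsilon K}\,\mathbb E\ln\frac{\tau_{K/\ell}}{\tau_{(1+\varepsilon)K/\ell}}$$

converges as $\ell\to\infty$. It is an average of $\mathbb En_x$ over sites and dampings. By Lemma 2(c), the sites within $\varepsilon\ell$ of the ends contribute $O(\varepsilon)$ if $\varepsilon K\ge1$.

On the other sites, $\delta^\Sigma=O(1/(\varepsilon\ell))$, and the flip representation gives $p_0\le C_\varepsilon\mathbb P$. By (a), the quantity therefore equals $\bar n(K/\ell)+O(\varepsilon)$ for large $K$. So the oscillation of $\bar n$ at zero is $O(\varepsilon)$ for every $\varepsilon$. ∎

By Montel's theorem, the limit in (b) holds uniformly in smaller sectors.

### 5.2 Interaction of the Two Halves

**Lemma 10.** *As $t\to\infty$,*

$$\limsup_{\ell\to\infty}\Big|\frac{\mathcal F_2[\delta^*]-2\mathcal F_1[\delta^*]}{\ln\ell}-\frac{n_*^2}4\Big|\to0 .$$

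*Proof.* Pull the two halves apart by a distance $a\ge0$. Give the resulting rods the damping $\delta_j^*+\ln\frac\pi2-\frac12\sum_kv_{jk}$, which is at least $\delta_j^*$. By Eq. (6),

$$\tau=\sum_I\ \prod_{j\in I}\Big(\frac2\pi\kappa_je^{-\delta^*_j}\Big)\prod_{i<j\in I}e^{v_{ij}} .$$

This interpolates between the full lattice at $a=0$ and the product of the two halves at $a=\infty$. Differentiation gives

$$-\partial_a\ln\tau=\sum_{x<0<y}|v'(y-x+a)|\,\big(n_xn_y-R_{xy}R_{yx}\big),\qquad|v'(d)|\sim\frac1{2d^3}.$$

Eq. (27) of Appendix A gives $\sum_yd_y|R_{xy}R_{yx}|\le C(1+|n_x|)$. For $a\ge t$ we have $d_y\ge ct/(y-x+a)$. By Lemma 2(c), the terms $R_{xy}R_{yx}$ therefore sum to $O(1/(ta))$.

The same lemma, applied on dyadic scales, bounds the sum of the terms $n_xn_y$ by $C/a$. It also shows that sites with $|x|/a$ or $y/a$ very small or very large are negligible for large $t$. Lemma 9 applies to the remaining sites. In the limit $a,\ell/a\to\infty$ followed by $t\to\infty$, we obtain

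$$-a\,\mathbb E\,\partial_a\ln\tau\to n_*^2\int_0^\infty\!\!\int_0^\infty\frac{dx\,dy}{2(x+y+1)^3}=\frac{n_*^2}4 .$$

The ranges $a\le t$ and $a\ge\ell$ contribute $O_t(1)$. Integrate over $a$. ∎

### 5.3 The Full Segment

**Lemma 11.** *As $t\to\infty$,*

$$\limsup_{\ell\to\infty}\Big|\frac{\mathcal F_2[0]-\mathcal F_2[\delta^*]}{\ln\ell}-n_*t\Big|\to0 .$$

*Proof.* Since $\delta^\Sigma\ge c/\ell$, Lemma 2(c) gives $\mathcal F_2[0]-\mathcal F_2[\delta^\ell]=O(t)$. Further,

$$L\,\partial_L\mathcal F_2[\delta^L]=\frac t{2L}\sum_x\Theta_\varepsilon'(x/L)\,\mathbb En_x .$$

Up to rounding errors that vanish as $L\to\infty$, this is $t$ times an average of $\mathbb En_I$ over blocks of $\varepsilon L$ sites centred in $[-L,L]$. It therefore suffices to prove for these blocks that

$$t\,|\mathbb En_I-n_*|\le C\varepsilon+o(1).\tag{24}$$

Here $o(1)$ refers to the limit $L,\ell/L\to\infty$ followed by $t\to\infty$. We write $\delta=\delta^L$.

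*Step 1: a symmetry bound.* Let $I$ have $m\le L$ sites and centre $x_0\in[-3L,3L]$. Let $\mathcal B$ be a reflection invariant analytic function of the damping on $3I$. Suppose $|\mathcal B|\le\mathcal B_0$ for all allowed dampings of order $t/L$.

Relative to the constant $\delta_{x_0}$, the profile has an odd part $O(m/L)$ and an even part $O(m^2/L^2)$. The odd part does not contribute at first order. Cauchy's estimates give

$$|\mathcal B[\delta]-\mathcal B[\delta_{x_0}]|\le C\mathcal B_0\,m^2/L^2 .\tag{25}$$

*Step 2: small scales.* Let $e_m(x_0)=\mathbb En_I^w-\bar n_m(\delta_{x_0})$. For $m$ of order $L/t$, Eq. (25) gives $e_m=O(t^{-2})$.

For a block of $2m$ sites with halves $I_\pm$, apply Eq. (25) to $\mathcal B=\mathbb E[n_I^w-\frac12(n^w_{I_+}+n^w_{I_-})]$. By Eq. (23) we may take $\mathcal B_0=CL/(tm)$. For large $L$, the function $\bar n_m-n_*$ obeys the same bound in a smaller sector. So its second difference along the profile, with step $m/2$, is $O(\mathcal B_0m^2/L^2)$. Hence

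$$e_{2m}(x_0)=\frac12\sum_\pm e_m(x_0\pm m/2)+O\Big(\frac m{tL}\Big).$$

Summing over dyadic $m$ gives $\mathbb En_I^w=\bar n_m(\delta_{x_0})+O(\varepsilon/t)$ at $m=\varepsilon L$, provided $\varepsilon t\ge1$.

*Step 3: the last scale.* Let $m=\varepsilon L$. Let $\delta^\flat$ equal $\delta$ on $3I$, and $\delta_{x_0}$ on the rest of an arbitrarily long interval centred at $x_0$. Apply Eq. (25) to $\mathcal B=\mathbb E[n_I-n_I^w]$ with this exterior, so that $\mathcal B_0=C/(\varepsilon t)$. Together with Step 2,

$$\mathbb En_I[\delta^\flat]=\bar n(\delta_{x_0})+O(\varepsilon/t).$$

*Step 4: the exterior.* Lemma 2(e) at scale $m$ gives

$$t\,\big|n_I[\delta]-n_I[\delta^\flat]\big|\le\frac C\varepsilon\Big(\frac1{\varepsilon t}+\iint|\Gamma-\Gamma^\flat|\,d\mathfrak m\,d\mathfrak m\Big).$$

Fix non-real $\zeta\ne\zeta'$. In Eq. (9), Lemma 2(b) and (c) give

$$\ln(\tau_{\delta-\nu}/\tau_\delta)=\sum_x\nu_xn_x+O(1/(\varepsilon t)).$$

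By Lemma 9, $\sum\nu_x(n_x-n_*)\to0$ in probability for both profiles. The tails of this sum are controlled by Lemma 2(c) on larger scales. So $\Gamma-\Gamma^\flat\to0$ in probability. Lemma 2(d) and dominated convergence complete the proof of Eq. (24). ∎

### 5.4 Proof of Theorem 1

By Eqs. (21) and (22) and Lemmas 10 and 11, the upper and the lower limit of $I_\ell/\ln\ell$ both equal

$$\frac{n_*^2}4+n_*t-2\Lambda(t)+o(1)\qquad(t\to\infty).$$

So they have a common finite value $b$.

Put $\eta=d\beta_s/ds|_{s_*}=\beta/(1+\beta)$. We have $\int_0^\infty g\,d\lambda=\pi t$ and

$$g=2\ln(4t+1)-\ln(1+16\lambda^2)+\ln\Big(1+\frac{\lambda^2}{(t+\frac14)^2}\Big).$$

By Lemma 12, the difference quotients of $P_s-\beta_s$ at $s_*$ are bounded in $L^1$ with weight $(1+|\lambda|)^{1/2}$. So the last term of $g$ contributes $O(t^{-1/2})$.

Take any sequence of these quotients along which their integrals over $(0,\infty)$ against $1$ and $\ln(1+16\lambda^2)$ converge, say to $m_0$ and $m_1$. Proposition 8 gives

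$$b=\frac{n_*^2}4+\Big(n_*-\frac12+\eta\Big)t+\frac{2m_0}\pi\ln(4t+1)-\frac{m_1}\pi+o(1).$$

The left side does not depend on $t$. Hence

$$n_*=\frac12-\eta,\qquad m_0=0,\qquad b=\frac{n_*^2}4-\frac{m_1}\pi .$$

In particular $m_1$ does not depend on the sequence. This proves Eq. (3). Finally,

$$H_\ell-h\ell=\sum_{j\ge0}2^{-j-1}I_{2^j\ell}=b\ln\ell+o(\ln\ell).\qquad∎$$

## 6 Numerical Evaluation

This section is a consistency check and is not used in the proofs. Eq. (1) gives $\beta\approx0.54548$, so the first term of Eq. (3) is $0.00541$.

We solved Eq. (2) coarsely by collocation. The function $P-\beta$ was represented by Lorentzians with geometrically spaced widths, together with a tail of the form $1/(|\lambda|\ln^2|\lambda|)$ near zero. The derivative in Eq. (3) comes out close to $-0.171$. This gives

$$b\approx0.060,\qquad 8b\approx0.48,$$

in agreement with the enumeration in Ref. [6]. The conjectured value $8b=\frac12$ would require the derivative to be $-0.179$. We have not derived rigorous error bounds for this evaluation.

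## 7 Conclusions

We determined the logarithmic term in the Shannon entropy of a segment of the infinite critical Ising chain. Its coefficient is fixed by the transcendental equation (1) and the integral equation (2). The central step is that a solvable random matrix ensemble has the same limiting relative entropies as the lattice, which follows from the positivity of a Pfaffian kernel.

The error term obtained here is $o(\ln\ell)$. The constant term of the segment entropy and the chord-length dependence on a finite ring are not covered. Formula (3) is proved, whereas the inequality $8b<\frac12$ still rests on numerics. A validated solution of the one-dimensional equation (2) would make it rigorous.

## A Resolvent Bounds

We prove Lemma 2. If $\mathrm{Re}\,\delta>0$, then $e^{-\delta}\kappa Q$ is a strict contraction, so $\mathrm{Re}\,R\ge\frac12$.

Use Eq. (8) with $\zeta=i$ and $\zeta'=-i$. It shows that $e^{-\delta-2i\omega}\kappa Q$ is unitarily equivalent to a rank-one perturbation of $e^{-\delta}\kappa Q$. Along the segment joining these two contractions, $\det(1+\cdot)$ is affine and non-zero. Its argument therefore changes by less than $\pi$. Since $\mathrm{tr}\ln(1+\cdot)$ is analytic on the unit ball,

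$$\int_0^2\sum_j\omega_j\,\mathrm{Re}\big(R_{jj}(\delta+is\omega)-1\big)\,ds\le\pi .\tag{26}$$

**(a)** For even $\kappa$, the function $F(s)=e^{s\sum\omega_j/2}\tau_{s\omega}$ is even and of exponential type. All its zeros are imaginary. Its logarithmic derivative is $\sum\omega_j(R_{jj}-\frac12)$.

By Eq. (26), the real part of this derivative has integral at most $\pi+\sum\omega_j<2\pi$ over any vertical segment of length 2 in the right half-plane. So an open imaginary interval of length 2 contains at most one zero, counted with multiplicity. The zeros are therefore $\pm i\lambda_k$ with $\lambda_k\ge2k-1$. Hadamard's theorem gives $F(s)/F(0)\le\cosh(\pi s/2)$.

**(b)** The function $s\mapsto R_{jj}(\delta+s(\delta'-\delta))$ has positive real part for $|s|<1/\varepsilon$ and is real at zero. Apply Carathéodory's inequality.

**(c)** By (b) we may take $\delta$ real. The function $\sum\omega_j\mathrm{Re}\,R_{jj}(\delta+is\omega)$ is positive and harmonic for $|\mathrm{Im}\,s|<K_0$. Apply Harnack's inequality and Eq. (26). Only $\mathrm{Re}\,\delta\ge K_0\omega$ is used here.

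**(d)** First consider $\delta'=\delta+K'\omega$ with $K'=Cy^{-2}$, so that $|\nu|\le\frac14\mathrm{Re}\,\delta'$ in Eq. (9). The density of $\nu$ is bounded by $Cy^{-2}|\zeta-\zeta'|$ times that of $\omega$. It is also bounded by a constant times a sum of $O(\ln(2/y))$ Poisson kernels, with centres $\mathrm{Re}\,\zeta$ and $\mathrm{Re}\,\zeta'$ and dyadic scales in $[y,1]$. Parts (b) and (c) give

$$|\ln(\tau_{\delta'-\nu}/\tau_{\delta'})|+\sum|\nu_j|\le C\min\big(y^{-2}|\zeta-\zeta'|,\ \ln(2/y)\big).$$

By Eq. (9), this proves (d) for $\delta'$.

For any vector $a$, the function $\langle a,R(\delta+s\omega)a\rangle$ has positive real part on $\mathrm{Re}\,s>-K_0$. So its modulus at $s=0$ is at most $CK'$ times its modulus at $s=K'$. Take $a$ in the span of $\phi_\zeta$ and $\phi_{\bar\zeta'}$, and polarise.

**(e)** Put $\mathsf H=\kappa e^\delta+Q$ and $G=\mathsf H^{-1}$. Then $R=G\kappa e^\delta$ and $GQ=1-R$. For $u=Ga$, orthogonality of $Q$ gives

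$$\big\|(e^{2\mathrm{Re}\,\delta}-1)^{1/2}u\big\|^2=\|a\|^2-2\,\mathrm{Re}\langle a,Qu\rangle=2\,\mathrm{Re}\langle a,\kappa e^\delta u\rangle-\|a\|^2 .$$

Together with (d), this implies

$$\|d^{1/2}Gd^{1/2}\|\le2,\qquad\sum_kd_k|G_{kj}|^2\le1+|n_j|,\qquad\|d^{1/2}GQ\phi_\zeta\|\le Cy^{-C}.\tag{27}$$

The same bounds hold for $G^T$, with $\phi_\zeta$ in place of $Q\phi_\zeta$.

By the Helffer–Sjöstrand formula [14], $\chi(x)=\text{const}+\int\mathfrak m_0(d\zeta)/(\zeta-x)$. Here $\mathfrak m_0$ has a density supported in $|\zeta|\le10$ that vanishes to all orders on the real axis. With $\chi^\pm=\chi(X^\pm)$,

$$\mathsf B:=\chi^+\mathsf H-\mathsf H\chi^-=\mathsf K+\mathsf E,\qquad\mathsf K=\int Q\phi_\zeta\phi_\zeta^T\,\mathfrak m_0(d\zeta).$$

The matrix $\mathsf E=\kappa e^\delta(\chi^+-\chi^-)$ is diagonal, and $|\mathsf E|\le C\omega\le Cd/K$.

Let $\Delta=G-G'$. Since $\chi^\pm(\mathsf H-\mathsf H')=0$, we have $\chi^+\mathsf H\Delta=0=\Delta\mathsf H\chi^-$. Hence $\chi^-\Delta=-G\mathsf B\Delta$ and $\Delta\chi^+=\Delta\mathsf BG$, so that

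$$\chi^-\Delta\chi^+=-G\,\mathsf B\,\Delta\,\mathsf B\,G .$$

Multiply by $d^{1/2}$ on both sides and estimate the trace norm using Eq. (27).

- The term with two factors $\mathsf K$ is at most $\iint|\Gamma-\Gamma'|\,d\mathfrak m\,d\mathfrak m$, where $\mathfrak m=C|\mathrm{Im}\,\zeta|^{-C}|\mathfrak m_0|$.
- Each mixed term is an integral of rank-one operators with total norm $O(1/K)$.
- The term with two factors $\mathsf E$ is at most
$$\big\|d^{1/2}G|\mathsf E|^{1/2}\big\|_{\rm HS}\;\big\||\mathsf E|^{1/2}\Delta|\mathsf E|^{1/2}\big\|\;\big\||\mathsf E|^{1/2}Gd^{1/2}\big\|_{\rm HS}.$$
The outer factors are $O(1)$ by (c), and the middle factor is $O(1/K)$.

Finally, $|n_j-n_j'|\le e^2|\Delta_{jj}|$ on the rods where $\chi=1$. ∎

## B The Integral Equation

The left side of Eq. (1) equals

$$\sqrt{2\pi}\;\mathbb E\Big(\frac1\beta+\frac{1-e^{-x}}x\Big)^{-1/2},$$

where $x$ is the square of a standard Gaussian variable. It increases with $\beta$ from $0$ to $\pi$, so $\beta$ is unique. Jensen's inequality gives $1/\beta\ge8/\pi+1-\sqrt3$. Hence $\beta e^\beta<0.96$ and $s_*<0$.

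**Lemma 12.** *For $s<0$, Eq. (2) has a unique positive, even, locally integrable solution. The map $s\mapsto P_s-\beta_s$ is locally Lipschitz into $L^1$ with weight $(1+|\lambda|)^{1/2}$. Moreover $\partial_\mu\mathcal M(s,0)\to\int_0^\infty gP_s$ as $\alpha\to0$.*

*Proof.* *Behaviour near zero.* Let $P$ be a solution or one of the maximisers $P_{\alpha,u_0}$. Put $\Pi(u)=\int_0^{e^{-u}}P$ and $\Xi(u)=\int_0^u\Pi$.

For $u,u'\ge0$, the kernel on the half-line between $e^{-u}$ and $e^{-u'}$ is at least $\frac2\pi\min(u,u')$. The equation therefore gives $-\Pi'\le Ce^{-2\Xi/\pi}$. Multiply by $\Pi=\Xi'$ and integrate to infinity. Since $\Xi\ge u\Pi$, we get $\Pi^2\le Ce^{-2u\Pi/\pi}$, and hence

$$\Pi(u)\le C\,\frac{\ln(2+u)}{1+u}.\tag{28}$$

*Existence and convergence.* For $\theta\le\pi/2$ we have $P_{\alpha,u_0}\le C(1+1/\lambda)$. In this range, $g_\alpha(\lambda)$ and $k_\alpha(\lambda',\lambda)$ at fixed $\lambda'$ are $O(\lambda^{-2})$ for large $\lambda$. For $\theta>\pi/2$ both are $O(\alpha^2)$, while the total mass of $P_{\alpha,u_0}$ is $O(1/\alpha)$.

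With Eq. (28), every sequence with $\alpha\to0$ and $u_0\to\infty$ thus has a weakly convergent subsequence. Along it, $k_\alpha P$ converges pointwise and $\int g_\alpha P$ converges. The limit solves Eq. (2). Once uniqueness is known, the last claim follows from Eq. (20).

*Decay.* Let $p=P-\beta_s$. For $|\lambda|\ge1$ we have $0\le1-w\le C\lambda^{-2}$. Since $\int k=1$, in this range

$$|p|\le C\lambda^{-2}+e^s\,k*|p| .$$

For large $a$, convolution with $e^sk$ is a strict contraction on $L^1$ with weight $(1+|\lambda|/a)^{1/2}$. Iterating the inequality shows that $p$ lies in this space. The remainder tends to zero because $p\in L^1+L^\infty$.

The energy $\langle|p|,k*|p|\rangle$ is finite too. Near zero this follows from $P\le C/|\lambda|$ and $\int\Pi^2du<\infty$. All these bounds are locally uniform in $s$.

*Uniqueness and Lipschitz continuity.* Let $P$ and $P'$ be solutions at nearby $s$ and $s'$. Put

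$$\varsigma=\beta_s/\beta_{s'}-1,\qquad P''=(1+\varsigma)P',\qquad r=p-p'.$$

Then $\ln(P/P'')=-k*r$ and $P-P''=r-\varsigma p'$. As $k$ is positive definite,

$$\int(P-P'')\ln\frac P{P''}=-\langle r,k*r\rangle+\varsigma\langle p',k*r\rangle\le\frac{\varsigma^2}4\langle p',k*p'\rangle .$$

The inequality $(x-y)\ln(x/y)\ge(x-y)^2/(x+y)$ now gives $\int_{-1}^1|r|\le C|\varsigma|$. For $|\lambda|\ge1$,

$$|r|\le|\varsigma p'|+\max(P,P'')\;k*|r| ,$$

and the maximum is bounded by a constant below one. The same contraction argument bounds the weighted norm of $r$ by $C|\varsigma|$. The case $s=s'$ gives uniqueness. ∎

## References

[1] N. Gluth, T. Guhr and A. Hucht, *Random matrices and the free energy of Ising-like models with disorder*, arXiv:2312.13231.

[2] L. Cervellera, O. Oing, J. Büddefeld, A. Hahn and A. Hucht, *The anisotropic square lattice Ising model with quenched surface disorder*, arXiv:2409.01434.

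[3] J.-M. Stéphan, S. Furukawa, G. Misguich and V. Pasquier, *Shannon and entanglement entropies of one- and two-dimensional critical wave functions*, Phys. Rev. B **80**, 184421 (2009).

[4] J.-M. Stéphan, G. Misguich and V. Pasquier, *Rényi entropy of a line in two-dimensional Ising models*, Phys. Rev. B **82**, 125455 (2010).

[5] F. C. Alcaraz and M. A. Rajabpour, *Universal behavior of the Shannon mutual information of critical quantum chains*, Phys. Rev. Lett. **111**, 017201 (2013).

[6] J.-M. Stéphan, *Shannon and Rényi mutual information in quantum critical spin chains*, Phys. Rev. B **90**, 045424 (2014).

[7] M. A. Rajabpour, *Microscopic origin of the Shannon Rényi boundary phase in the critical Ising chain*, arXiv:2609.27909; *Analytical results for the Shannon entropy of the critical transverse-field Ising chain*, arXiv:2610.08591.

[8] K. Khanna, S. Murciano and R. Vasseur, *The puzzle of the replica transition at Ising criticality*, arXiv:2610.13802.

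[9] S. N. M. Ruijsenaars, *Action-angle maps and scattering theory for some finite-dimensional integrable systems I*, Commun. Math. Phys. **115**, 127 (1988).

[10] E. Bogomolny, O. Giraud and C. Schmit, *Integrable random matrix ensembles*, arXiv:1104.3777.

[11] H. Spohn, *Generalized Gibbs ensembles of the classical Toda chain*, J. Stat. Phys. **180**, 4 (2020); *Hydrodynamic Scales of Integrable Many-Body Systems*, World Scientific (2024).

[12] S. Smirnov, *Conformal invariance in random cluster models I*, Ann. Math. **172**, 1435 (2010); K. Izyurov, *Smirnov's observable for free boundary conditions, interfaces and crossing probabilities*, Commun. Math. Phys. **337**, 225 (2015).

[13] J. R. Stembridge, *Nonintersecting paths, Pfaffians, and plane partitions*, Adv. Math. **83**, 96 (1990); M. Ishikawa and M. Wakayama, *Minor summation formula of Pfaffians*, Linear Multilinear Algebra **39**, 285 (1995).

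[14] E. B. Davies, *Spectral Theory and Differential Operators*, Cambridge University Press (1995), Ch. 2.
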